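# One Spike on a Gaussian Background: Tight Generalization Bounds for Sparse-Plus-Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin [1] compresses a heavy-tailed network by keeping its $k$ large weights, or *spikes*, and replacing the rest with Gaussian noise. He bounds the generalization gap on $m$ samples by $\tilde O(\sqrt{k/m})$, and suggests that the noise-stability constants used in the proof may be removable. We determine the best distribution-free bound for these compressed networks. For ReLU networks of width $n$ and depth $5\le d\le n^{1/100}$, and for all but an exponentially rare set of Gaussian backgrounds, the class with $k\le n$ spikes has VC dimension $\Theta(kd\log n)$. In particular, a **single** trainable weight in a frozen Gaussian network has VC dimension $\Theta(d\log n)$, the order attained by the best hand-designed frozen network. The proof shows that an untrained Gaussian network can be made to simulate a prescribed narrow network of about half its depth, to exponential accuracy, through the choice of its input alone. It follows that a random ReLU network changes sign $n^{\Omega(d)}$ times along some line segment.

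## 1 Introduction

A *compression bound* controls the difference between test and training error by the size of a short description of the trained model [2]. Randomness that is independent of the data is not charged to the description. Shin [1] uses this to compress a heavy-tailed weight matrix to the form $\sqrt t\,\mathbf G+\mathbf B$, with $\mathbf G$ Gaussian and $\mathbf B$ sparse, and counts only the non-zero entries of $\mathbf B$. Barsbey et al. [3] prove related bounds when the small weights are set to zero. Layers consisting of a frozen dense matrix and a trainable sparse one are also used in practice [4]. We ask how much capacity the frozen background adds.

Two lines of research bear on this question. The first concerns designed networks. Bit extraction gives each parameter about $d\log n$ bits of capacity [5], using highly oscillatory functions such as Telgarsky's sawtooth [6]. Random ReLU networks appear to be much tamer. Along a fixed line, their expected number of linear pieces is proportional to the number of neurons [7], and expected lengths do not grow with depth [8].

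The second line shows that a random network can imitate a target after it is pruned [9, 10], or after its normalization parameters [11] or biases [12] are trained. These results adjust many quantities throughout the network. *Adversarial reprogramming* adjusts only the input [13], and has been proved to work for two-layer random networks on Bernoulli data models [14].

We show that, in the worst case over inputs, a Gaussian background is as expressive as a designed one. The lower bound of order $kd\log n$ holds even when one weight varies and every other weight keeps its random value. To our knowledge, no lower bound growing linearly in depth was known in this setting. The steps are as follows:

1. Recall the bound of [1] and define the class of compressed networks.
2. Show that the input can supply arbitrary biases to many neurons in all layers at once, and prove a subset-sum estimate for random rank-one matrices.
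3. Combine these tools to simulate a target network, and deduce matching bounds on the generalization gap.
4. Draw a consequence for linear regions, and show that for one spike the hard distribution must depend on the background.

## 2 Background and Problem Setup

Let $\phi(z)=\max(z,0)$. We consider fully connected neural networks (FCNNs) without biases,

$$f_{\mathbf W}(x)=\mathbf W^d\phi(\mathbf W^{d-1}\cdots\phi(\mathbf W^1x)),$$

where $\mathbf W^1,\dots,\mathbf W^{d-1}\in\mathbb R^{n\times n}$ and $\mathbf W^d\in\mathbb R^{1\times n}$. For labels $y\in\{\pm1\}$, the margin loss is $L_\gamma(f)=\mathbb P[yf(x)\le\gamma]$. Its empirical version on $m$ samples is $\hat L_\gamma(f)$.

The *background* $\mathbf G=(\mathbf G^1,\dots,\mathbf G^d)$ has independent $\mathcal N(0,2/n)$ entries. By positive homogeneity, any other positive variance in each layer gives the same classifiers below. The compressed networks form the class

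$$\mathcal F_k(\mathbf G)=\{f_{\mathbf G+\mathbf B}:\ \mathbf B\text{ has at most }k\text{ non-zero entries in total}\}.$$

Its VC dimension is that of the classifiers $\mathbb 1[f>0]$.

**Theorem 1** ([1], informally stated). *If a network $f$ with power-law weights is compressed to $g\in\mathcal F_k(\mathbf G)$ within margin $\gamma$ on the training set, then with high probability $L_0(g)\le\hat L_\gamma(f)+\tilde O(\sqrt{k/m})$.*

The argument in [1] holds $\mathbf G$ fixed and covers the spike values. The resulting metric entropy at scale $\epsilon$ is $k\log(2k\kappa/\epsilon)$, where $\kappa$ contains the product of the inverse layer cushions. Remark 2 of [1] proposes removing such constants. Our proofs do not use Theorem 1.

Throughout, $n$ is sufficiently large and $c,C$ denote positive absolute constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-n^c)$. Polynomially many such events hold together w.o.p.

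## 3 Programming a Gaussian Network

In this section $k,d\le n^{1/50}$.

### 3.1 Critical Neurons

We sort the neurons using a reference forward pass. Let $\mathcal C_1=\{1,\dots,k\}$, $\mathcal A_1=\{k+1,\dots,n\}$ and $\mathcal O_1=\emptyset$. Let $h^1$ be the unit vector that is constant and positive on $\mathcal A_1$ and zero elsewhere. Put $\tau=n^{-0.3}$. For $2\le l\le d-1$, define

$$z^l=\mathbf G^lh^{l-1},\qquad \zeta^l=\sqrt{n/2}\;z^l/\|h^{l-1}\|,$$

$$\mathcal A_l=\{i:\zeta^l_i>\tau\},\qquad \mathcal C_l=\{i:|\zeta^l_i|\le\tau\},\qquad \mathcal O_l=\{i:\zeta^l_i<-\tau\},$$

and $h^l=\mathbf D_lz^l$, where $\mathbf D_l$ is the coordinate projection onto $\mathcal A_l$. We call these neurons *active*, *critical* and *off*. Define $z^d$ and $\zeta^d$ in the same way, and let $\mathcal C_d$ consist of the output neuron. Each $\zeta^l$ is standard Gaussian and independent of the earlier layers. On the exponentially unlikely event that some $h^l$ vanishes, replace it by a fixed unit vector.

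### 3.2 Biases from the Input

Given biases $\beta_l\in\mathbb R^{\mathcal C_l}$ for $2\le l\le d$, define the *local network* $\Psi_\beta:[0,1]^k\to\mathbb R$ by $v^1=(\theta,0)$ and

$$v^l_i=\begin{cases}(\mathbf G^lv^{l-1})_i,&i\in\mathcal A_l,\\ \phi\big((\mathbf G^lv^{l-1})_i+\beta_{l,i}\big),&i\in\mathcal C_l,\\ 0,&i\in\mathcal O_l,\end{cases}\qquad\Psi_\beta(\theta)=\mathbf G^dv^{d-1}+\beta_d .$$

For an interval $[a,a+b]$ with $b>0$, let $\mathbf B(\theta)$ have the value $a+b\theta_i$ at position $(i,1)$ of the first layer for $i\le k$, and zeros everywhere else. The interval may lie above any pruning threshold.

**Proposition 1.** *W.o.p. the following holds. For every $\beta$ and every interval $[a,a+b]$, there are $x\in\mathbb R^n$ and $\lambda>0$ such that*

$$f_{\mathbf G+\mathbf B(\theta)}(x)=\lambda\Psi_\beta(\theta)\qquad\text{for all }\theta\in[0,1]^k .$$

The proof is in Appendix A. It finds a point at which all critical pre-activations vanish while all other neurons keep their reference signs.

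### 3.3 Rank-One Subset Sums

A large positive bias makes a critical neuron linear, and a large negative bias removes it. The neuron therefore acts as a *switch* that adds or omits a rank-one term in the effective weights of the next layer. The switches must produce the target weights. They must also cancel the much stronger signal that leaks through the active neurons from all earlier layers. Both tasks use the following estimate.

**Proposition 2.** *Let $a_i\sim\mathcal N(0,I_w)$ and $b_i\sim\mathcal N(\mu_i,I_p)$, $i\le T$, be independent, with $\|\mu_i\|\le1$. Put $N=wp$, and let $R\ge1$ and $0<\epsilon\le1$. With probability at least*

$$1-(CN/\epsilon)^{2N}\exp(R-cT/N^2),$$

*every matrix in $[-R,R]^{w\times p}$ is within $\epsilon$, entrywise, of $\sum_{i\in S}a_ib_i^\top$ for some $S\subseteq\{1,\dots,T\}$.*

The proof is in Appendix B. It follows Lueker [15] in tracking the volume of the reachable set, and adds a Poincaré inequality to handle rank-one summands. For Gaussian vector summands, see [16]. The use of subset sums to simulate weights is due to Pensia et al. [10].

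## 4 A Tight Bound on FCNNs

A *target* is a ReLU network $g$ with $L$ hidden layers,

$$u_0=\theta,\qquad u_j=\phi(\mathbf H_ju_{j-1}+q_j),\qquad g(\theta)=\mathbf H_{L+1}u_L+q_{L+1},$$

whose widths are at most $n^{1/50}$ and whose weights and biases lie in $[-n,n]$. Each target layer is simulated by two Gaussian layers.

> **Algorithm 1: Input Programming** $(\mathbf G,g)$
>
> 1. Compute the reference pass, and set $l_j=d-2(L+1-j)$.
> 2. For $j=1,\dots,L+1$:
>    - Use the first neurons of $\mathcal C_{l_j}$ as *gates*, one for each row of $\mathbf H_j$.
>    - Choose switches $S_j\subseteq\mathcal C_{l_j-1}$ so that these gates receive approximately a multiple of $\mathbf H_j$ from the previous gates, and almost nothing from earlier ones.
> 3. Choose $\beta$ to turn these switches on, set the gate biases, and turn off the other critical neurons in layers $2,\dots,d-1$.
> 4. Return the input $x$ given by Proposition 1.

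**Theorem 2.** *Let $k\le n^{1/50}$ and $2L+3\le d\le n^{1/50}$, and fix a target $g$. W.o.p., for every interval $[a,a+b]$ there are $x\in\mathbb R^n$ and $\lambda>0$ such that*

$$\sup_{\theta\in[0,1]^k}\big|\lambda^{-1}f_{\mathbf G+\mathbf B(\theta)}(x)-g(\theta)\big|\le\exp(-n^{1/4}).$$

Appendix C contains the proof. Taking sawtooth functions as targets gives the main result.

**Theorem 3.** *Let $5\le d\le n^{1/100}$. W.o.p., for all $1\le k\le n$,*

$$c\,kd\log n\ \le\ \operatorname{VCdim}\mathcal F_k(\mathbf G)\ \le\ C\,kd\log n .$$

*The upper bound holds for every background. For $k\le n^{1/50}$, the lower bound holds even if the spikes are confined to positions $(1,1),\dots,(k,1)$ of the first layer and to any given interval of positive length.*

**Corollary 1.** *For $\mathbf G$ in the event of Theorem 3, all $k\le n$ and all $m\ge1$, the following hold.*

*(i) Every distribution satisfies $\mathbb E\sup_{g\in\mathcal F_k(\mathbf G)}|L_0(g)-\hat L_0(g)|\le C\sqrt{kd\log n/m}$.*

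*(ii) There are a distribution, a margin $\gamma>0$, and a rule choosing $g\in\mathcal F_k(\mathbf G)$ from the sample, such that*

$$\mathbb E\big[L_0(g)-\hat L_\gamma(g)\big]\ge c\min\Big\{1,\sqrt{kd\log n/m}\Big\}.$$

Theorem 3 and Corollary 1 are proved in Appendix D.

**Remark 1.** The cushion of a Gaussian layer is at most $\|\mathbf G^l\|_2/\|\mathbf G^l\|_F\approx2/\sqrt n$. Each such layer thus adds at least about $\frac12\log n$ to the logarithm suppressed in Theorem 1. Corollary 1 shows that the noise-stability constants can be removed from the uniform convergence step of [1], and that the optimal replacement for this logarithm is $d\log n$.

**Remark 2.** For small $k$, the capacity is created by the background. If the small weights are replaced by zeros and $k<d$, some layer vanishes and the network is constant.

**Remark 3.** The hard distribution is chosen after $\mathbf G$, and its margin is very small. Corollary 1 therefore limits bounds in terms of $k,d,n,m$ that hold for all distributions once the background is fixed. It does not contradict Theorem 1. We examine the order of these choices in Section 5.2.

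## 5 Discussion and Analysis

### 5.1 Linear Regions

An FCNN has at most $(n+1)^{d-1}$ linear pieces along any line. A random network attains this up to a constant in the exponent.

**Corollary 2.** *Let $5\le d\le n^{1/50}$. W.o.p. there is a line segment on which $f_{\mathbf G}$ changes sign at least $n^{cd}$ times.*

The proof is in Appendix D. Thus the small expected counts of [7], which concern a fixed line, have no analogue that is uniform over lines in our model.

### 5.2 Distributions Fixed in Advance

For one spike, the dependence of the hard distribution on $\mathbf G$ is necessary.

**Proposition 3.** *For every distribution chosen independently of $\mathbf G$, and every depth $d$,*

$$\mathbb E\sup_{g\in\mathcal F_1(\mathbf G)}|L_0(g)-\hat L_0(g)|\le C\sqrt{\log(ndm)/m},$$

*where the expectation is over $\mathbf G$ and the sample.*

The proof, in Appendix E, is a length argument in the spirit of [7, 8]. At constant accuracy and $5\le d\le n^{1/100}$, one spike therefore costs $O(\log n)$ samples when the distribution is fixed first, and $\Theta(d\log n)$ samples when the background is fixed first.

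## 6 Conclusion and Future Work

We have determined, up to constants, the VC dimension and the distribution-free generalization gap of sparse-plus-Gaussian ReLU networks. Three questions remain. The first is the depth at which the linear growth in $d$ stops, since our exponents are not optimized. The second is the right form of Proposition 3 for $k>1$. The third is whether Theorem 2 holds for heavy-tailed or trained backgrounds.

## Appendix A: Biases from the Input

We use two facts from [17, Remark 5.40 and Corollary 5.35].

- If $X_1,\dots,X_n$ are i.i.d. in $\mathbb R^s$, $s\le n$, with sub-Gaussian norm $O(1)$, then $\|\frac1n\sum_iX_iX_i^\top-\mathbb EX_1X_1^\top\|\le C\sqrt{s/n}$ with probability at least $1-2e^{-s}$.
- The singular values of an $M\times s$ standard Gaussian matrix, $M\le s$, lie within $\sqrt M+u$ of $\sqrt s$ with probability at least $1-2e^{-u^2/2}$.

By Chernoff's bound, w.o.p. $\frac12n^{0.7}\le|\mathcal C_l|\le n^{0.7}$ and $|\mathcal A_l|,|\mathcal O_l|\ge n/3$ for $2\le l\le d-1$. Matrix error terms below are in spectral norm, and $\eta=dn^{-0.1}\le n^{-0.08}$.

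**Lemma 1.** *Let $2\le l\le d-1$, and let $E$ be a subspace of dimension at most $2n^{0.8}$ such that $(E,h^{l-1})$ is independent of $\mathbf G^l$. W.o.p., every unit vector $y\in E$ satisfies*

$$\|\mathbf D_l\mathbf G^ly\|^2=1+O(n^{-0.1}),\qquad\|(\mathbf G^ly)_{\mathcal C_l}\|^2=O(n^{-0.1}),\qquad\|\mathbf G^ly\|\le2 .$$

*Proof.* Enlarge $E$ to dimension $\lfloor2n^{0.8}\rfloor$, and let $g_i$ be the rows of $\sqrt{n/2}\,\mathbf G^l$. The vectors $g_i\mathbb 1[\zeta^l_i>\tau]$, $g_i\mathbb 1[|\zeta^l_i|\le\tau]$ and $g_i$ have second moment matrices $\frac12I+O(\tau)$, $O(\tau)$ and $I$. Apply the first fact to their projections onto $E$. ∎

For $y\in\mathbb R^{\mathcal A_1}$, put $\mathbf Z_1y=y$ and $\mathbf Z_ly=\mathbf G^l\mathbf D_{l-1}\mathbf Z_{l-1}y$. Thus $z^l=\mathbf Z_lh^1$, with $z^1=h^1$.

Let $\rho'$ be the first row of $(\mathbf G^1)^{-1}$. Its direction is uniform and independent of the later layers. Giving it an independent length produces a positive multiple $\rho\sim\mathcal N(0,\frac2nI)$. Define the linear map

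$$\mathbf Jy=\big(\rho\cdot y,\ (\mathbf Z_2y)_{\mathcal C_2},\ \dots,\ (\mathbf Z_dy)_{\mathcal C_d}\big).$$

**Lemma 2.** *W.o.p. $\mathbf J$ is surjective, and its kernel contains a vector $y^0$ such that $\mathbf Z_ly^0$ is positive on $\mathcal A_l$ and negative on $\mathcal O_l$ for all $l\le d-1$.*

*Proof.* **Surjectivity.** Let $s=\lceil n^{0.8}\rceil$. Let $\mathbf U$ be an independent, uniformly random orthonormal $s$-frame in $\mathbb R^{\mathcal A_1}\cap(h^1)^\perp$. Applying Lemma 1 layer by layer shows that, w.o.p., every matrix $\mathbf D_l\mathbf Z_l[h^1,\mathbf U]$ has Gram matrix $I+O(\eta)$. With $\hat h=h^{l-1}/\|h^{l-1}\|$, we may therefore write

$$\mathbf D_{l-1}\mathbf Z_{l-1}\mathbf U=\hat h\,\nu^\top+\mathbf Q\,\Sigma^{1/2},\qquad\|\nu\|=O(\eta),\quad\Sigma=I+O(\eta).$$

Here $[\hat h,\mathbf Q]$ has orthonormal columns and depends only on $\mathbf U$ and the layers before $l$. Such a decomposition always exists; only the two estimates require the good event. It gives

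$$\sqrt{n/2}\,(\mathbf Z_l\mathbf U)_{\mathcal C_l}=\zeta^l_{\mathcal C_l}\nu^\top+\Gamma_l\Sigma^{1/2},\qquad\Gamma_l=\sqrt{n/2}\,(\mathbf G^l\mathbf Q)_{\mathcal C_l}.$$

Each matrix $\sqrt{n/2}\,\mathbf G^l[\hat h,\mathbf Q]$ is standard Gaussian, is independent of the past, and has first column $\zeta^l$. Hence, conditionally on all the $\zeta^l$, stacking $\sqrt{n/2}\,\rho^\top\mathbf U,\Gamma_2,\dots,\Gamma_d$ gives a standard Gaussian matrix $\Gamma$. It has at most $n^{0.72}$ rows, so w.o.p. its singular values lie in $[\sqrt s/2,2\sqrt s]$.

In the hidden layers, $\|\zeta^l_{\mathcal C_l}\|\le\tau n^{0.35}=n^{0.05}$. The same bound holds w.o.p. for $|\zeta^d|$ and $\sqrt{n/2}\,|\rho\cdot h^1|$. Summing over the $d$ blocks,

$$\big\|\sqrt{n/2}\,\mathbf J\mathbf U-\Gamma\big\|=O(\sqrt d\,\eta\sqrt s)=o(\sqrt s),\qquad\big\|\sqrt{n/2}\,\mathbf Jh^1\big\|\le2n^{0.06}.$$

So $\mathbf J\mathbf U$ is surjective. Using its pseudoinverse, set $\delta=-\mathbf U(\mathbf J\mathbf U)^+\mathbf Jh^1$ and $y^0=h^1+\delta$. Then $\mathbf Jy^0=0$ and $\|\delta\|=O(n^{-0.34})$. By Lemma 1, also $\|\mathbf Z_l\delta\|=O(n^{-0.34})$ for $l\le d-1$.

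**Signs.** Fix $2\le l\le d-1$ and $\mathcal I\in\{\mathcal A_l,\mathcal O_l\}$. Condition on the earlier layers and on $z^l$. Let $\mathbf P$ be an orthogonal map that acts only on the coordinates in $\mathcal I$ and fixes $z^l$. Replace $\mathbf G^l$ by $\mathbf P\mathbf G^l$. If $\mathcal I=\mathcal A_l$, also replace $\mathbf G^{l+1}$ by $\mathbf G^{l+1}\mathbf P^\top$.

This replacement preserves the conditional law, the reference pass, $\mathbf J$ and $\delta$, and it rotates $(\mathbf Z_l\delta)_{\mathcal I}$ by $\mathbf P$. For $l=1$ and $\mathcal I=\mathcal A_1$, use instead $(\mathbf U,\mathbf G^2,\rho)\mapsto(\mathbf P\mathbf U,\mathbf G^2\mathbf P^\top,\mathbf P\rho)$, which preserves the law and sends $\delta$ to $\mathbf P\delta$. In both cases,

$$(\mathbf Z_l\delta)_{\mathcal I}=\mu\,z^l_{\mathcal I}+y',$$

where $y'$ is rotation invariant in the hyperplane of $\mathbb R^{\mathcal I}$ orthogonal to $z^l_{\mathcal I}$.

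By concentration on the sphere, w.o.p. $\|y'\|_\infty\le n^{-0.49}\|y'\|=O(n^{-0.83})$. Every coordinate of $z^l_{\mathcal I}$ has absolute value at least $n^{-0.8}$. In particular $\|z^l_{\mathcal I}\|\ge\frac12n^{-0.3}$, and so $|\mu|=O(n^{-0.04})$. Therefore $(\mathbf Z_ly^0)_{\mathcal I}=(1+\mu)z^l_{\mathcal I}+y'$ has the same signs as $z^l_{\mathcal I}$. ∎

*Proof of Proposition 1.* Let $\mathbf 1$ be the indicator vector of $\mathcal C_1$. By surjectivity, choose $y\in\mathbb R^{\mathcal A_1}$ with $(\mathbf Z_ly)_{\mathcal C_l}=\beta_l$ for $2\le l\le d$ and $\rho'\cdot(y-\frac ab\mathbf 1)=\frac1b$. Put

$$x=(\mathbf G^1)^{-1}\big(y^0+\lambda(y-\tfrac ab\mathbf 1)\big).$$

Then $x_1=\lambda/b$, so the first pre-activation of $f_{\mathbf G+\mathbf B(\theta)}(x)$ is $y^0+\lambda y+\lambda(\theta,0)$.

We claim that for small $\lambda>0$, uniformly in $\theta$, the activation of layer $l\le d-1$ is $\mathbf D_l\mathbf Z_l(y^0+\lambda y)+\lambda v^l$. This holds for $l=1$. If it holds for $l-1$, the next pre-activation is

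$$\mathbf Z_ly^0+\lambda(\mathbf Z_ly+\mathbf G^lv^{l-1}).$$

For small $\lambda$, this is positive on $\mathcal A_l$ and negative on $\mathcal O_l$. On $\mathcal C_l$ it equals $\lambda(\beta_l+(\mathbf G^lv^{l-1})_{\mathcal C_l})$. The claim follows, and the same formula at $l=d$ gives the output $\lambda\Psi_\beta(\theta)$. ∎

## Appendix B: Subset Sums

*Proof of Proposition 2.* Let $\|\cdot\|_1$ be the entrywise norm on $\mathbb R^{w\times p}$, and put $\Lambda=153N$. Let $\pi$ be the probability measure with density $(2\Lambda)^{-N}e^{-\|x\|_1/\Lambda}$. For a Borel set $V$, define

$$\Delta(u)=\int|\mathbb 1_V(x+u)-\mathbb 1_V(x)|\,d\pi(x).$$

A shift by $u$ changes the density by a factor of at most $e^{\|u\|_1/\Lambda}$. Hence

$$\Delta(u+u')\le\Delta(u)+e^{\|u\|_1/\Lambda}\Delta(u'),\qquad\Delta(-u)\le e^{\|u\|_1/\Lambda}\Delta(u).\tag{1}$$

Let $X_i=a_ib_i^\top$ if $\|a_ib_i^\top\|_1\le\Lambda$, and $X_i=0$ otherwise. Its law is symmetric. In Steps 1 and 2 we fix $i$ and omit it.

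**Step 1: coordinate shifts.** For an entry $(r,s)$ and $|t|\le1$,

$$te_re_s^\top=(a+te_r)(b+e_s)^\top-a(b+e_s)^\top-(a+te_r)b^\top+ab^\top .$$

Consider the event that $|a_r|\le3$, $|b_s-\mu_s|\le3$, $\|a\|_1\le8w$ and $\|b\|_1\le16p$. It has probability at least $1/2$. On it, each of the four products has norm at most $9w\cdot17p=\Lambda$. Restricted to this event, each shifted pair has density at most $e^7$ times that of $(a,b)$. Applying (1) and averaging over the event gives

$$\Delta(te_re_s^\top)\le C\,\mathbb E\Delta(X).\tag{2}$$

**Step 2: expansion.** Let $\varphi(x)=\int_{[0,1]^N}\mathbb 1_V(x+u)\,du$, a Lipschitz function. Its derivative $\partial_{rs}\varphi(x)$ is an average of differences $\mathbb 1_V(x+u+e_re_s^\top)-\mathbb 1_V(x+u)$ with $\|u\|_1\le N$. So (1) and (2) give

$$\int|\varphi-\mathbb 1_V|\,d\pi\le CN\,\mathbb E\Delta(X),\qquad\int|\partial_{rs}\varphi|\,d\pi\le C\,\mathbb E\Delta(X).$$

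For the one-dimensional Laplace measure of scale $\Lambda$, Fubini's theorem gives $\int|F-F(0)|\le\Lambda\int|F'|$. Take independent $x,x'\sim\pi$ and exchange their coordinates one at a time. This yields $\mathbb E|\varphi(x)-\varphi(x')|\le2\Lambda\sum_{r,s}\int|\partial_{rs}\varphi|\,d\pi$. Therefore

$$2\pi(V)(1-\pi(V))=\mathbb E|\mathbb 1_V(x)-\mathbb 1_V(x')|\le CN^2\,\mathbb E\Delta(X).$$

Moreover, $\Delta(X)\le\pi((V-X)\setminus V)+e\,\pi((V+X)\setminus V)$. By the symmetry of $X$, the set $V'=V\cup(V+X)$ satisfies

$$\mathbb E[\pi(V')-\pi(V)]\ge cN^{-2}\pi(V)(1-\pi(V)),\qquad\pi(V)\le\pi(V')\le4\pi(V).$$

Since $\frac1{\pi(V)}-\frac1{\pi(V')}\ge\frac{\pi(V')-\pi(V)}{4\pi(V)^2}$, we obtain

$$\mathbb E\Big[\frac1{\pi(V')}-1\Big]\le\Big(1-\frac c{N^2}\Big)\Big(\frac1{\pi(V)}-1\Big).\tag{3}$$

**Step 3: covering.** Let $V_0=[-\epsilon/2,\epsilon/2]^N$ and $V_i=V_{i-1}\cup(V_{i-1}+X_i)$. Then $\pi(V_0)\ge(\epsilon/(CN))^N$. Iterating (3) gives $\mathbb E[1-\pi(V_T)]\le e^{-cT/N^2}/\pi(V_0)$.

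Suppose some $Y\in[-R,R]^N$ is farther than $\epsilon$ from every subset sum. Then $Y+V_0$ misses $V_T$, so $1-\pi(V_T)\ge e^{-R}\pi(V_0)$. Markov's inequality completes the proof. ∎

## Appendix C: Proof of Theorem 2

We follow Algorithm 1, noting that $l_1\ge3$ and $l_{L+1}=d$.

**Effective weights.** Let $\tilde u_0=\theta$, and let $\tilde u_j$ be the output of the gates in layer $l_j$. Once the switches are on and the unused critical neurons are off,

$$v^l=\mathbf F_l\tilde u+\text{(a vector independent of }\theta),$$

where $\tilde u$ lists $\theta$ and all gate outputs up to layer $l$. Here $\mathbf F_1=[e_1,\dots,e_k]$. The matrix $\mathbf F_l$ is obtained from $\mathbf G^l\mathbf F_{l-1}$ by zeroing all rows except those of active neurons and chosen switches, and then appending a column $e_i$ for each gate $i$ of layer $l$. It has at most $n^{0.04}$ columns and does not depend on the values of the biases.

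The gates of layer $l_j$ receive $\mathbf K_j\tilde u$ plus a constant, where $\mathbf K_j$ consists of the gate rows of $\mathbf G^{l_j}\mathbf F_{l_j-1}$. Put $\omega=2/n^2$ and $\epsilon=\exp(-2n^{1/4})$. We will choose $S_j$ as a function of $\mathbf G^2,\dots,\mathbf G^{l_j}$ so that, w.o.p.,

$$\mathbf K_j=\omega[0,\dots,0,\mathbf H_j]+\mathbf E_j,\qquad\max_{r,s}|(\mathbf E_j)_{rs}|\le\epsilon.\tag{4}$$

**Near-orthonormality.** For any such choices, w.o.p. each $\mathbf M_l=[h^l,\mathbf F_l]$ has Gram matrix $I+O(\eta)$. To see this, start from $\mathbf M_1^\top\mathbf M_1=I$ and consider layer $l$.

If layer $l-1$ has no switches, then $\mathbf M_{l-1}$ is independent of $\mathbf G^l$, and Lemma 1 applies to its column span. Otherwise, that span lies in the sum of $\mathbb R^{\mathcal C_{l-1}}$ and the column span of $\mathbf D_{l-1}\mathbf G^{l-1}\mathbf M_{l-2}$. This larger space is independent of $\mathbf G^l$ and has dimension at most $n^{0.8}$, so Lemma 1 applies to it.

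In either case, multiplying by $\mathbf D_l\mathbf G^l$ and restoring any critical rows changes the Gram matrix by $O(n^{-0.1})$. The appended gate columns are orthonormal and orthogonal to the other columns. Summing over the layers proves the claim.

**Choosing the switches.** Let $l=l_j$. Let $a_i$ be the gate entries of column $i$ of $\sqrt{n/2}\,\mathbf G^l$, and let $b_i^\top$ be row $i$ of $\sqrt{n/2}\,\mathbf G^{l-1}\mathbf F_{l-2}$. Then

$$\tfrac n2\mathbf K_j=\mathbf Y+\sum_{i\in S_j}a_ib_i^\top,\qquad\mathbf Y=\sum_{i\in\mathcal A_{l-1}}a_ib_i^\top .$$

The columns of $\mathbf D_{l-1}\mathbf G^{l-1}\mathbf F_{l-2}$ have norm at most $2$ and are independent of $\mathbf G^l$. A Gaussian tail bound over all rows of $\mathbf G^l$ shows that, w.o.p., the entries of $\mathbf Y$ are $O(n^{0.51})$.

Now condition on:

- the layers up to $l-2$, and $\zeta^{l-1}$;
- the rows of $\mathbf G^{l-1}$ indexed by $\mathcal A_{l-1}$;
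- the columns of $\mathbf G^l$ indexed by $\mathcal A_{l-1}$.

Since $h^{l-1}$ is supported on $\mathcal A_{l-1}$, these determine $\zeta^l$, the gates and $\mathbf Y$. The vectors $a_i,b_i$ for $i\in\mathcal C_{l-1}$ remain independent, with $a_i$ standard Gaussian and $b_i\sim\mathcal N(\zeta^{l-1}_i\nu,\Sigma)$. Here

$$\nu=\mathbf F_{l-2}^\top h^{l-2}/\|h^{l-2}\|=O(\eta),\qquad\Sigma=\mathbf F_{l-2}^\top\mathbf F_{l-2}-\nu\nu^\top=I+O(\eta).$$

Apply Proposition 2 to $a_i$ and $\Sigma^{-1/2}b_i$, with the matrix $(\frac1n[0,\dots,0,\mathbf H_j]-\mathbf Y)\Sigma^{-1/2}$ to be approximated. We may take $R=n^{0.54}$, while $N\le n^{0.06}$ and $T\ge\frac12n^{0.7}$. The failure probability is at most

$$\exp(Cn^{0.31}+n^{0.54}-cn^{0.58}).$$

Multiplying the approximation by $\frac2n\Sigma^{1/2}$ gives (4).

**Choosing the biases.** Proceed layer by layer. By compactness of $[0,1]^k$, sufficiently large positive or negative biases keep each non-gate critical neuron on or off as required. Choose the gate biases so that the pre-activation in layer $l_j$ is exactly $\mathbf K_j\tilde u+\omega^jq_j$. Then $\hat u_j=\omega^{-j}\tilde u_j$ satisfies

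$$\hat u_j=\phi\big(\mathbf H_j\hat u_{j-1}+q_j+\omega^{-j}\mathbf E_j\tilde u\big),$$

with $\phi$ omitted for $j=L+1$.

Put $u_{L+1}=g(\theta)$ and $\delta_j=\|\hat u_j-u_j\|_\infty$. The target satisfies $\|u_j\|_\infty\le n^{2j}$. If $\delta_i\le1$ for all $i<j$, the vector $\tilde u$ above has entries of size at most $2^j$. Hence

$$\delta_j\le n^2\delta_{j-1}+n^{2j+1}\epsilon .$$

By induction, $\delta_j\le jn^{2j+1}\epsilon\le dn^d\epsilon\le\exp(-n^{1/4})$. Since $\hat u_{L+1}=\omega^{-L-1}\Psi_\beta(\theta)$, intersecting with the event of Proposition 1 proves the theorem. ∎

## Appendix D: Proof of Theorem 3 and the Corollaries

Let $\psi(y)=\min(2y,2-2y)$ on $[0,1]$, and let $\psi^j$ be its $j$-th iterate. We use two standard properties of this sawtooth (cf. [6]).

- The function $\psi^r$ is a linear combination of $\phi(y-i2^{-r})$, $0\le i<2^r$, with coefficients of size at most $2^{r+1}$. So for $j\le rL$, the function $\psi^j$ is computed by $L$ hidden layers of width at most $2^r$.
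- As $y$ ranges over the odd multiples of $2^{-M-1}$ in $[0,1]$, the vector $(\psi^j(y)-\frac12)_{0\le j<M}$ takes all $2^M$ sign patterns, because the pattern determines the dyadic interval of length $2^{-M}$ containing $y$. Each entry has size at least $2^{-M-1}$, because $\psi^j(y)$ is an odd multiple of $2^{j-M-1}$.

**Lower bound for $k\le n^{1/50}$.** Put $r=\lfloor\frac1{50}\log_2n\rfloor$, $L=\lfloor(d-3)/2\rfloor$ and $M=rL\ge cd\log n$. Apply Theorem 2 to each target

$$g_{ij}(\theta)=\psi^j(\theta_i)-\tfrac12,\qquad1\le i\le k,\quad0\le j<M .$$

There are polynomially many triples $(k,i,j)$, so w.o.p. all the inputs $x_{ij}$ exist. Since $2^{-M-1}>\exp(-n^{1/4})$, the second property shows that the networks $f_{\mathbf G+\mathbf B(\theta)}$ realize every sign pattern on these $kM$ inputs, with non-zero outputs.

**Lower bound for $n^{1/50}<k\le n$.** Here there are enough spikes to build the sawtooth directly, as in [5]. Put $r=\lfloor\frac1{300}\log_2n\rfloor$ and $M=r(d-2)$. In the first layer of $\mathbf B$, let one neuron compute $y=\sum_{i\le k/2}\theta_ix_i$, and let another copy $x_n$. When $x_n=1$, this constant can be passed forward to supply biases. The remaining layers then compute $\psi^M(y)-\frac12$. Apart from the $\theta_i$, this uses at most $d(2^r+1)^2\le k/2$ weights.

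At the input $2^{j-M}e_i+e_n$, with $0\le j<M$, the output is $\psi^j(\theta_i)-\frac12$. So $\lfloor k/2\rfloor M$ points are shattered with non-zero outputs. Since $t^{-d}f_{\mathbf G+t\mathbf B}\to f_{\mathbf B}$ pointwise as $t\to\infty$, the class $\mathcal F_k(\mathbf G)$ shatters them too.

**Upper bound.** This is the counting argument of [5]. By [18, Theorem 8.3], any $K\ge k$ polynomials $p_i$ of degree at most $d$ in $k$ variables produce at most $2(2eKd/k)^k$ vectors $(\mathbb 1[p_i>0])_i$.

Fix $m\ge k$ inputs and one of the at most $(n^2d)^k$ supports. On a set of spike values where the earlier activation patterns are fixed, the pre-activations of the next layer are at most $mn$ such polynomials. The total number of labelings is therefore at most

$$(n^2d)^k\big(2(2emnd/k)^k\big)^d .$$

If this is at least $2^m$, then $m\le Ckd\log(nd)$, which proves Theorem 3. ∎

*Proof of Corollary 1.* The count above applies to both $f$ and $-f$, so the loss class has VC dimension $O(kd\log n)$. Part (i) follows because a binary class of VC dimension $V$ has expected uniform deviation $O(\sqrt{V/m})$ [18].

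For (ii), let $x$ be uniform on the $V\ge ckd\log n$ points constructed above, and let $y$ be an independent fair sign. Then $L_0(g)\ge\frac12$ for all $g$. Fix one network for each sign pattern, and take $\gamma$ smaller than all their absolute outputs on these points.

Let $s_x$ be the sum of the sample labels at $x$, and choose $g$ to follow the signs of the $s_x$. Then $\hat L_\gamma(g)=\frac12-\frac1{2m}\sum_x|s_x|$. With $u=m/V$, we have $\mathbb Es_x^2=u$ and $\mathbb Es_x^4\le u+3u^2$. Hölder's inequality gives $\mathbb E|s_x|\ge\frac12\min(u,\sqrt u)$, and (ii) follows. ∎

*Proof of Corollary 2.* Apply Theorem 2 with $k=1$, the interval $[0,1]$, and the target $\psi^M-\frac12$, where $M$ is as in the first lower bound. This target alternates between $-\frac12$ and $\frac12$ at the multiples of $2^{-M}$. Finally,

$$f_{\mathbf G+\mathbf B(\theta)}(x)=f_{\mathbf G}\big(x+\theta x_1(\mathbf G^1)^{-1}e_1\big),$$

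so $f_{\mathbf G}$ changes sign at least $2^M\ge n^{cd}$ times on a segment. ∎

## Appendix E: Proof of Proposition 3

For a continuous piecewise linear curve $\xi:\mathbb R\to\mathbb R^n$, let $\ell(\xi)$ be the length of $\xi/\|\xi\|$ on $\{\xi\ne0\}$, and let $N(\xi)$ be the number of components of that set. Linear pieces project to arcs of great circles. Hence an independent Gaussian linear form of $\xi$ has, on average, $\ell(\xi)/\pi$ zeros in $\{\xi\neq0\}$.

For an independent Gaussian layer $\mathbf G^l$, it follows that

$$\mathbb EN(\phi(\mathbf G^l\xi))\le N(\xi)+n\ell(\xi)/\pi .$$

We also have $\mathbb E\,\ell(\phi(\mathbf G^l\xi))\le\ell(\xi)$. Indeed, fix a point of the curve and condition on exactly $r$ neurons being positive there. For $r\ge2$, the spherical speed is multiplied by a ratio $\chi_{r-1}/\chi_r$ of independent chi variables, and $\mathbb E\chi_{r-1}\,\mathbb E\chi_r^{-1}=1$. For $r\le1$, the point contributes no length.

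Fix an input and a spike position in a layer before the last. As the spike varies, only one activation in that layer changes, and it changes monotonically. The resulting curve has $\ell\le\pi/2$ and $N\le1$, and it is independent of the later layers. So the real line splits into an expected $O(nd)$ intervals and points on which the output has constant sign. For a spike in the last layer, the output is affine and the same conclusion holds.

Summing over $m$ inputs and at most $n^2d$ positions, the number $\Pi$ of loss patterns on the sample satisfies $\mathbb E\Pi\le Cmn^3d^2$. Symmetrization and the finite-class Rademacher bound show that the expected uniform deviation is at most $C\,\mathbb E\sqrt{\log(2\Pi)/m}$. Jensen's inequality completes the proof. ∎
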